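# Local False Discovery Rate Control from a Single Sign Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional feature selection looks for the features that matter for a response inside a given region of the feature space. Gimenez and Zou (2019) showed that a localized knockoff procedure controls the false discovery rate (FDR) for this problem. Their proof develops a theory of swaps that vary with position, and then invokes the FDR theorem for global knockoffs. We give a short proof that needs neither. Swapping one locally null feature with its knockoff preserves the law of the retained data. The effect of every such swap on its own feature's selection is described by one explicit threshold: the usual knockoff threshold, with the "+1" moved from the numerator to the denominator. This expresses the local FDR exactly as the mean of a ratio that never exceeds the target level.

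## 1 Introduction

A response $Y$ may depend on one of the features $X=(X_1,\dots,X_d)$ in some parts of the feature space and not in others. A genetic variant, for instance, may affect a disease only in carriers of a second variant. Gimenez and Zou (2019) formalized this through *local* null features. Their selection method builds knockoffs (Barber & Candès, 2015; Candès et al., 2018) once for the whole dataset and then runs the knockoff filter separately in several small regions. Their main result, Theorem 3.1, says that the FDR is controlled in each region.

Their proof has two layers. The first establishes a sign symmetry for the local statistics. It uses swaps whose index set depends on the point, lemmas for decomposing and composing such swaps, and importance scores viewed as functionals of measures. The second layer passes from symmetry to FDR control by citing Theorem 3.4 of Candès et al. (2018), which rests on the optional stopping argument of Barber and Candès (2015).

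Other arguments are available for the second layer. Barber, Candès and Samworth (2020) replaced the supermartingale by a leave-one-out argument, with one auxiliary threshold per feature and a lemma comparing these thresholds in pairs. It is the simplest earlier proof that we know and the closest to ours, and we take from it the idea of changing one sign at a time. Deng and Fu (2026) collect martingale, combinatorial and "flip-one" proofs for competition procedures. Soloff (2026) controls the boundary FDR of a different filter by flipping one sign and then bounding a deterministic sum, an outline that our proof shares.

**Our Contributions.** We prove the theorem of Gimenez and Zou from the definitions, including both layers. The first reduces to the usual null-swap computation (Candès et al., 2018, Lemma 3.2) with an indicator inserted. For the second, we give a deterministic identity involving a single explicit threshold. No martingale, conditioning on the statistics or pairwise comparison of thresholds is needed. The proof also does without two assumptions of the original: a positive joint density and separated regions.

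## 2 Local Nulls and the Local Error Rate

**Preliminaries.** Write $[d]=\{1,\dots,d\}$, and let $x_{-j}$ be the vector $x$ without its $j$th coordinate. Let $B(z,r)$ be the sup-norm ball with center $z$ and radius $r$, which is a product of intervals. Fix regular conditional laws $K(x,\cdot)$ of $Y$ given $X=x$, and $K_j(x_{-j},\cdot)$ of $Y$ given $X_{-j}=x_{-j}$. Under the density assumption of Gimenez and Zou, these are the laws with densities $p(y\mid x)$ and $p(y\mid x_{-j})$.

**Definition 2.1.** Feature $j$ is a *local null at $x$*, written $j\in\mathcal H_0^0(x)$, if $X_j$ and $Y$ are independent given $X_{-j}=x_{-j}$. The set of *$r$-local nulls at $z$* is
$$\mathcal H_0^r(z)=\bigcap_{x\in B(z,r)}\mathcal H_0^0(x).$$

The independence in this definition means that, given $X_{-j}=x_{-j}$, we have $K(X,\cdot)=K_j(x_{-j},\cdot)$ almost surely. Integrating over $X_{-j}$ gives the only property of local nulls that we use. If $j\in\mathcal H_0^r(z)$, then
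$$K(X,\cdot)=K_j(X_{-j},\cdot)\quad\text{almost surely on }\{X\in B(z,r)\}.\tag{1}$$

**Definition 2.2.** For a random set $\hat S\subset[d]$ of features selected at $z$, let
$$\mathrm{FDR}^r(z)=\mathbb E\left[\frac{|\hat S\cap\mathcal H_0^r(z)|}{1\vee|\hat S|}\right].$$

## 3 Controlling the Local FDR with Knockoffs

### 3.1 The Knockoff Filter

For $A\subset[d]$, the operation $\mathrm{swap}(A)$ exchanges $x_j$ and $\tilde x_j$ in $[x,\tilde x]\in\mathbb R^{2d}$ for each $j\in A$. On a dataset it acts on every row and leaves the responses alone.

**Definition 3.1.** A random vector $\tilde X$ is a *knockoff* of $X$ if it is independent of $Y$ given $X$, and $[X,\tilde X]_{\mathrm{swap}(A)}\overset d=[X,\tilde X]$ for all $A\subset[d]$.

An *importance score* is a measurable rule assigning a vector $[T,\tilde T]\in\mathbb R^{2d}$ to each finite, possibly empty, list $D$ of rows $(x,\tilde x,y)$, such that
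$$[T,\tilde T](D_{\mathrm{swap}(A)})=\big([T,\tilde T](D)\big)_{\mathrm{swap}(A)}\quad\text{for all }A\subset[d].\tag{2}$$
The rule may use independent randomness. In that case (2) need only hold in distribution for each $D$.

Fix a level $q\in(0,1)$. For $w\in\mathbb R^d$ and $t\in(0,\infty]$, let
$$P_w(t)=\#\{k:w_k\ge t\},\qquad N_w(t)=\#\{k:w_k\le -t\}.$$
The knockoff threshold and the selected set are
$$\tau(w)=\min\{t:\ 1+N_w(t)\le q\,P_w(t)\},\qquad S(w)=\{j:w_j\ge\tau(w)\}.\tag{3}$$
As usual, the minimum runs over the nonzero values among $|w_1|,\dots,|w_d|$, which we call the *candidates*, and $\min\emptyset=\infty$. Ties and zeros in $w$ are allowed.

### 3.2 The Local Procedure

> **Algorithm 1** (Gimenez & Zou, 2019).
>
> **Input:** i.i.d. data $(X_i,Y_i)_{i\le n}$, points $z_1,\dots,z_L$, and a radius $r>0$.
>
> Draw a knockoff $\tilde X_i$ for each row, so that the triples $(X_i,\tilde X_i,Y_i)$ are i.i.d. For $l=1,\dots,L$:
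>
> 1. Let $D_l$ be the list of rows for which both $X_i$ and $\tilde X_i$ lie in $B(z_l,r)$.
> 2. Compute importance scores $[T,\tilde T]$ from $D_l$, by a rule that may depend on $l$ and $z_l$.
> 3. Set $W^{(l)}=T-\tilde T$ and $\hat S_l=S(W^{(l)})$.
>
> **Return:** $\hat S_1,\dots,\hat S_L$.

**Theorem 3.1** (Gimenez & Zou, 2019). *For any fixed $r>0$ and $z_1,\dots,z_L\in\mathbb R^d$, Algorithm 1 satisfies*
$$\sup_{1\le l\le L}\ \mathbb E\left[\frac{|\hat S_l\cap\mathcal H_0^r(z_l)|}{1\vee|\hat S_l|}\right]\le q.$$

The original formulation asks that the points be at least $2r$ apart. Here the balls may overlap. We prove the theorem in Section 5.

### 3.3 Choosing the Regions

The points are fixed, as they are in the original statement and proof. By conditioning, the theorem also covers points and radii learned from an independent sample.

Gimenez and Zou remark that the guarantee does not depend on how the regions are chosen. This should not be read as allowing arbitrary choices based on the same data. Take $n=L=r=1$ and $d\ge1/q$. Let $X,\tilde X,Y$ be independent, with $X$ and $\tilde X$ uniform on $[0,1]^d$, so that every feature is null. At a center $z$, score a retained row by $T_j=1-|X_j-z_j|$ and $\tilde T_j=1-|\tilde X_j-z_j|$, and give zero scores to an empty list. This rule satisfies (2) for each fixed $z$. With the choice $z=X$, however, almost surely $T_j>\tilde T_j$ for all $j$. Every feature is then selected, and the FDR is $1$.

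## 4 A Worked Example

The mechanism of the proof can be seen by hand. Take $q=1/2$ and $w=(6,5,-4,3,-2,-1)$. We flip one negative coordinate $j$ at a time and run the filter. We record the *share* of $j$, which is $1/|S|$ if $j$ is selected and $0$ otherwise.

| $j$ | Flipped vector | Threshold | Selected set | Share of $j$ |
|---|---|---|---|---|
| 3 | $(6,5,4,3,-2,-1)$ | 2 | $\{1,2,3,4\}$ | $1/4$ |
| 5 | $(6,5,-4,3,2,-1)$ | 2 | $\{1,2,4,5\}$ | $1/4$ |
| 6 | $(6,5,-4,3,-2,1)$ | 5 | $\{1,2\}$ | $0$ |

The flips that get their own coordinate selected all produce the same threshold, and the shares add up to at most $q$. Both facts hold for every $w$.

## 5 Theoretical Analysis of the Local Procedure

Let $F_jw$ denote $w$ with the sign of its $j$th coordinate reversed. We use two propositions, each proved in a few lines in Appendix A.

**Swapping One Local Null.** A swap does not change which rows are retained, so the usual null symmetry survives the subsampling.

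**Proposition 5.1.** *If $j\in\mathcal H_0^r(z_l)$, then $F_jW^{(l)}\overset d=W^{(l)}$.*

**Flipping One Sign.** With the same conventions as in (3), define
$$\rho(w)=\min\{t:\ N_w(t)\le q\,(1+P_w(t))\}.\tag{4}$$
This threshold does not single out any feature.

**Proposition 5.2.** *For every $w\in\mathbb R^d$ and $j\in[d]$,*
$$\frac{\mathbf 1\{j\in S(F_jw)\}}{1\vee|S(F_jw)|}=\frac{\mathbf 1\{w_j\le-\rho(w)\}}{1+P_w(\rho(w))}.$$

**Proof of Theorem 3.1.** Fix $l$, and write $W=W^{(l)}$, $H=\mathcal H_0^r(z_l)$ and $\rho=\rho(W)$. Applying Proposition 5.1 and then Proposition 5.2 to each term,
$$
\begin{aligned}
\mathrm{FDR}^r(z_l)
&=\sum_{j\in H}\mathbb E\left[\frac{\mathbf 1\{j\in S(W)\}}{1\vee|S(W)|}\right]
=\sum_{j\in H}\mathbb E\left[\frac{\mathbf 1\{j\in S(F_jW)\}}{1\vee|S(F_jW)|}\right]\\
&=\mathbb E\left[\frac{\#\{j\in H:W_j\le-\rho\}}{1+P_W(\rho)}\right].
\end{aligned}\tag{5}
$$
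The last numerator is at most $N_W(\rho)$. So the ratio is at most $q$ by (4) when $\rho<\infty$, and it is $0$ when $\rho=\infty$. Since $l$ was arbitrary, the theorem follows. $\square$

## 6 Discussion

Theorem 3.1 bounds one expectation at a time, and each expectation is a sum over single features. It is therefore enough to swap one fixed coordinate in one fixed box. This is why the position-dependent swaps of the original proof, and the separation of the boxes, can be dropped.

The passage from symmetry to FDR control is also shorter than the argument of Barber, Candès and Samworth (2020), even when that argument is specialized to exact knockoffs. It has five steps:

1. Bound the false discovery proportion by $q$ times a ratio of null counts.
2. Substitute a leave-one-out threshold into each term.
3. Exchange the sign of the corresponding statistic.
4. Prove that the relevant thresholds agree in pairs (their Lemma 6).
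5. Use this agreement to rewrite the denominators, so that the terms sum to at most one.

We keep the third step and apply it to the false discovery proportion itself, as in leave-one-out proofs for the Benjamini–Hochberg procedure (e.g. Ferreira & Zwinderman, 2006). The other four steps are replaced by Proposition 5.2, which writes down the common value of the thresholds in their Lemma 6. The final bound is then just the definition of that value. The argument also gives more information, since (5) is an exact formula for the local FDR.

## A Proofs

### A.1 Proof of Proposition 5.1

Put $B=B(z_l,r)$, $U=[X,\tilde X]$, $U'=U_{\mathrm{swap}(\{j\})}$ and $I=\mathbf 1\{U\in B\times B\}$. Replacing $U$ by $U'$ does not change $X_{-j}$. It does not change $I$ either, because $B$ is a product of intervals. For every bounded measurable $f$,
$$
\begin{aligned}
\mathbb E[I\,f(U,Y)]
&=\mathbb E\Big[I\int f(U,y)\,K_j(X_{-j},dy)\Big]\\
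&=\mathbb E\Big[I\int f(U',y)\,K_j(X_{-j},dy)\Big]
=\mathbb E[I\,f(U',Y)].
\end{aligned}
$$
The outer equalities use (1) and the fact that $Y$ has law $K(X,\cdot)$ given $U$, by the conditional independence in Definition 3.1. The middle equality uses $U'\overset d=U$.

Replace each discarded row by a blank symbol, which the swap leaves fixed. The display shows that each resulting row has a law invariant under $\mathrm{swap}(\{j\})$. The rows are independent, so their joint law is invariant too. Deleting the blanks gives $(D_l)_{\mathrm{swap}(\{j\})}\overset d=D_l$. By (2), this swap turns $W^{(l)}$ into $F_jW^{(l)}$ (in distribution, if the scores are randomized). $\square$

### A.2 Proof of Proposition 5.2

The vectors $w$ and $F_jw$ have the same candidates. At any candidate $t\le-w_j$, the flip moves coordinate $j$ from the negative count to the positive count:
$$1+N_{F_jw}(t)=N_w(t),\qquad P_{F_jw}(t)=1+P_w(t).$$
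On these candidates, the inequality defining $\tau(F_jw)$ is therefore the inequality defining $\rho(w)$.

If none of them satisfies it, then both thresholds exceed $-w_j$ and both sides of the identity are $0$. This includes the case $w_j\ge0$. Otherwise $\tau(F_jw)=\rho(w)\le-w_j$. Then both indicators equal $1$, and $|S(F_jw)|=P_{F_jw}(\rho(w))=1+P_w(\rho(w))$. $\square$
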